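# Gated Gradient Layer: Global and Geometric Convergence of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient layer moves generated samples along the gradient of a Wasserstein critic. Nitanda and Suzuki proved that, for a smooth objective, $T$ such layers reach a point whose squared functional gradient is $O(1/T)$. This does not show that the generated distribution approaches the data. We introduce the *gated gradient layer*, in which each sample selects its own learning rate with the help of further critics. We prove that $T$ gated layers bring the 1-Wasserstein distance to the data below $2^{-T}$ times the diameter of the data space, using at most $128(T+5)^2$ critics. The initial and data distributions are arbitrary, the critics may be nonsmooth and inexact, and the number of critics does not depend on the dimension. Thus $N$ critics give error $\exp(-\Omega(\sqrt N))$. We also prove that the order $\sqrt N$ is optimal when critics have a fixed relative accuracy.

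## 1 Introduction

Wasserstein GANs [2, 8] train a generator against a Lipschitz function called a critic. Nitanda and Suzuki [14] proposed to improve a generator by stacking maps $x\mapsto x+\eta\nabla f(x)$ on top of it, where $f$ is the current critic. They identified this procedure with functional gradient descent and proved an $O(1/T)$ rate of convergence to stationarity. Their theorem assumes a smooth objective, which the Wasserstein distance is not, and they discussed convergence to the data distribution only informally.

One obstacle to a global result is that a critic tells a sample in which direction to move, but not how far. Late in training, most samples may be nearly in place while a few are still far from the data. No common learning rate suits both groups.

In this paper, we let the learning rate depend on the sample. One critic fixes the directions, and each sample then runs an online learning rule over a short list of learning rates, with further critics supplying the rewards. We show that each such layer halves a bound on the Wasserstein distance. Accuracy $\varepsilon$ therefore needs $O(\log(1/\varepsilon))$ layers and $O(\log^2(1/\varepsilon))$ critics, in any dimension and for any data distribution on a bounded set.

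We also examine the problem from the perspective of oracle complexity. If critics are only guaranteed to have a fixed relative accuracy, then $\Omega(\log^2(1/\varepsilon))$ of them are necessary, even on an interval.

The closest work is by Milne, Bilocq and Nachman. In [10], they choose a common learning rate proportional to the Wasserstein distance and prove geometric decrease while this rate stays below the shortest transport length. In [11], they recover the ideal sample-dependent step from an exact critic, provided that the source has a density and the data lie on a submanifold of codimension at least two. Our result needs none of these conditions. Malik and Huang [9] prove subsequential convergence of the ungated scheme as the learning rate vanishes, which does not bound its distance to the data. Noisy critic-driven updates appear in [1]. Rates for other objectives are known for continuous-time kernel flows [5] and for boosted mixtures of generators [18].

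Several of our tools are borrowed. Playing a no-regret rule against best responses is classical [7] and has been used to reweight GAN samples [13]. Our gate is a variant of the multi-scale experts method [3] (see also [6]), with a correction term as in [4]. Reducing a residual in stages and boosting approximate dual solutions are established techniques for transshipment on graphs [17, 20].

## 2 Brief Review of Gradient Layers

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$ and Euclidean projection $\Pi$. The data distribution $\mu_D$ and the distribution $\mu_g$ of the initial generator are arbitrary Borel probability measures on $\mathcal X$. For a distribution $\mu$ on $\mathbb R^d$ with finite first moment, put
$$
\mathcal L(f,\mu)=\mathbb E_{\mu_D}[f]-\mathbb E_\mu[f],\qquad W(\mu)=W_1(\mu,\mu_D).
$$

Given a function class $\mathcal F$ and a penalty $R_f$, the objective in [14] is
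$$
\mathcal L(\phi)=\max_{f\in\mathcal F}\{\mathcal L(f,\phi_\sharp\mu_g)-\lambda R_f\}.
$$
Stacking a gradient layer amounts to the update $\phi\leftarrow\phi-\eta\nabla\mathcal L(\phi)$. Suppose that the gradients of the optimal critics are bounded by $\alpha$, that $\mathcal L$ is $L$-smooth on sup-norm balls of radius $r_0$, and that $\eta\le\min\{1/L,r_0/\alpha\}$. Then
$$
\mathcal L(\phi-\eta\nabla\mathcal L(\phi))\le\mathcal L(\phi)-\frac\eta2\|\nabla\mathcal L(\phi)\|_{L^2}^2. \tag{1}
$$
Summing this inequality gives Theorem 1 of [14]:
$$
\min_{k<T}\|\nabla\mathcal L(\phi_k)\|_{L^2}^2\le\frac{2(\mathcal L(\phi_0)-\inf\mathcal L)}{\eta T}. \tag{2}
$$

From now on, a *critic* is any 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. We set $\nabla f=0$ on the null set where $f$ is not differentiable.

## 3 Gated Gradient Layer

### 3.1 High-level idea of the gate

Suppose that $\mu$ has a density and $f$ is an exact critic for $\mu$. An optimal coupling then sends a sample $x$ to $x+\ell\nabla f(x)$, where the length $\ell$ is unknown and has mean $W(\mu)$. We offer the sample a geometric grid of lengths and let it choose one at random. The Wasserstein distance is convex in the probabilities of these choices, so they can be learned by regret minimization.

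Ordinary exponential weights would incur an average regret of order at least $\Delta/\sqrt M$ in the worst case over $M$ rounds, which yields only a polynomial rate. We use a rule whose regret scales with the length $\ell$ that the particular sample needs. If $W(\mu)\le w$, the regret averaged over samples is then of order $w\sqrt{(1+\log(\Delta/w))/M}$. Logarithmically many rounds therefore suffice to halve $w$.

### 3.2 Algorithm description

Fix $\gamma=1/16$. Layer $k=0,1,\dots$ uses the parameters
$$
w=w_k=2^{-k}\Delta,\qquad r=\frac w{128},\qquad a=\frac{2^{-k}}{17},\qquad M=256(k+5).
$$
Its learning rates are $\eta_0=0$ and $\eta_j=\gamma w(1+\gamma)^{j-1}$ for $1\le j\le J$, where $J$ is the largest index with $\eta_J\le\Delta$. Thus $J=O(k+1)$, and
$$
a\sum_{j=1}^J\eta_j\le 17a\Delta=w. \tag{3}
$$
The input of the layer is perturbed by noise $\xi$ with density $\rho_r(\xi)\propto e^{-d\|\xi\|/r}$. The norm $\|\xi\|$ has a gamma distribution with mean $r$.

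The layer stores a *direction critic* $f$ and *gate critics* $f_1,\dots,f_M$. Its candidate outputs and their scores are
$$
z_j(x)=\Pi(x+\eta_j\nabla f(x)),\qquad
S_{t,j}(x)=\sum_{s=1}^{t-1}\big\{f_s(z_j(x))-f_s(z_0(x))-\gamma\eta_j\big\}.
$$
In round $t$, the gate selects candidate $j$ with probability
$$
p_{t,j}(x)=a\exp\Big(\frac{\gamma(S_{t,j}(x)-b_t(x))}{\eta_j}\Big)\quad(j\ge1),\qquad p_{t,0}=1-\sum_{j\ge1}p_{t,j}. \tag{4}
$$
Here $b_t(x)$ is the smallest nonnegative number for which $\sum_{j\ge1}p_{t,j}(x)\le1$.

**Algorithm 1 (Training gated gradient layers).** Set $\mu_0=\mu_g$. For $k=0,\dots,T-1$:

1. Set $\mu_k'=\mu_k*\rho_r$ and train a direction critic $f$ for $\mu_k'$.
2. For $t=1,\dots,M$, let $\nu_t$ be the law of $z_j(x)$ with $x\sim\mu_k'$ and $j\sim p_t(x)$. Train a gate critic $f_t$ for $\nu_t$.
3. Set $\mu_{k+1}=\frac1M\sum_{t=1}^M\nu_t$.

**Algorithm 2 (Data generation).** Draw $x\sim\mu_g$. For $k=0,\dots,T-1$, using the parameters and critics of layer $k$:

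1. Draw $\xi\sim\rho_r$ and set $x\leftarrow x+\xi$.
2. Draw $t$ uniformly from $\{1,\dots,M\}$, draw $j\sim p_t(x)$, and set $x\leftarrow z_j(x)$.

The output of Algorithm 2 has law $\mu_T$. One sample costs $T$ critic gradients, $O(T^3)$ critic values, $O(T^2)$ projections and $T$ monotone scalar equations. The intermediate distributions in Algorithm 1 are sampled in the same way.

## 4 Convergence Analysis

We first specify how accurate a critic must be. All proofs not given in the text are in the appendix.

**Definition 1.** A critic $f$ is *$\epsilon$-optimal* for $\mu$ if $\mathcal L(f,\mu)\ge W(\mu)-\epsilon$. If $\mu$ has a density, $f$ is *$\epsilon$-aligned* for $\mu$ if some coupling $(X,Y)$ of $\mu$ and $\mu_D$ satisfies, with $\ell=\|Y-X\|$,
$$
\mathbb E[\ell]\le W(\mu)+\epsilon,\qquad \mathbb E\|X+\ell\nabla f(X)-Y\|\le\epsilon .
$$

An exact critic is 0-aligned, because it increases with slope one along the segments of an optimal coupling. Training controls only the value of a critic. The next proposition shows that, after the perturbation by $\rho_r$, this also controls alignment.

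**Proposition 1.** *Let $\mu$ be supported in $\mathcal X$, let $0<w\le\Delta$ satisfy $W(\mu)\le w$, and let $r=w/128$. If $f$ is $\delta$-optimal for $\mu*\rho_r$ with $\delta\le2^{-25}w^2/(d\Delta)$, then $f$ is $(w/16)$-aligned for $\mu*\rho_r$.*

We can now state the main result. Write $\epsilon_k(\mu)=\frac1{16}\max\{w_k,W(\mu)\}$.

**Theorem 1.** *Suppose that, in each layer $k<T$ of Algorithm 1,*

*(i) the direction critic is either $\epsilon_k(\mu_k')$-aligned or $2^{-25}w_k^2/(d\Delta)$-optimal for $\mu_k'$;*

*(ii) each gate critic $f_t$ is $\epsilon_k(\nu_t)$-optimal for $\nu_t$.*

*Then*
$$
W_1(\mu_T,\mu_D)\le2^{-T}\Delta .
$$
*The algorithm trains at most $128(T+5)^2$ critics. Hence a budget of $N$ critics gives error at most $64\Delta\,2^{-\sqrt{N/128}}$.*

In particular, error $\varepsilon<\Delta$ is reached whenever all critics are $2^{-25}\varepsilon^2/(d\Delta)$-optimal. The dimension enters only through this tolerance. The theorem covers ReLU critics, generators supported on low-dimensional sets, and both empirical and continuous data distributions. If critic training is randomized, it applies to every run on which (i) and (ii) hold.

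To compare with (2), regard Algorithm 2 as a map $\phi_T$ whose input consists of the seed and all the other random draws.

**Corollary 1.** *Suppose that $\mathcal F$ consists of $\alpha$-Lipschitz functions and contains $0$, and that $R_f\ge0=R_0$, as for the one-sided gradient penalty. Under the assumptions of Theorem 1,*
$$
\mathcal L(\phi_T)-\inf\mathcal L\le\alpha\Delta2^{-T}.
$$
*If, in addition, the smoothness assumptions of Section 2 hold at $\phi_T$, then*
$$
\|\nabla\mathcal L(\phi_T)\|_{L^2}^2\le\frac{2\alpha\Delta}{\eta}\,2^{-T}.
$$

Indeed, $\mathcal L\ge0$ everywhere and $\mathcal L(\phi_T)\le\alpha W(\mu_T)$, and the second claim follows from (1).

The bound (2) uses one critic per layer and gives $O(1/N)$ stationarity at the best iterate. Theorem 1 gives $\exp(-\Omega(\sqrt N))$ global error at the last iterate, without smoothness. In exchange, it uses the gate and the noise, and it measures the accuracy of critics against all 1-Lipschitz functions. The latter is a quantitative form of the premise in [14] that $\mathcal L$ approximates $W_1$.

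## 5 Oracle Complexity Perspective

Since layer $k$ uses $O(k+1)$ critics, one may ask whether a different method converges geometrically in the number of critics. Under the assumptions of Theorem 1, it cannot.

**Definition 2.** A critic is *$\kappa$-accurate* for $\mu$ if it is $\kappa W(\mu)$-optimal and, when $\mu$ has a density, $\kappa W(\mu)$-aligned. An *$N$-critic method* successively submits $N$ distributions with finite first moments, receives a critic for each, and outputs a distribution $\hat\mu$. Each of these distributions is an arbitrary deterministic function of the critics received before it.

Algorithm 1 is such a method, because its randomness only serves to sample from distributions determined by the critics. For $\kappa\le1/16$, any $\kappa$-accurate critics satisfy (i) and (ii).

**Theorem 2.** *Let $\mathcal X=[0,1]$, $\kappa\in(0,1)$, $m=1+\lceil3/\kappa\rceil$ and $N\ge1$. For every $N$-critic method, there are a data distribution $\mu_D$ and a sequence of $\kappa$-accurate answers such that*
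$$
W_1(\hat\mu,\mu_D)\ge\tfrac14\,m^{-4\lceil\sqrt N\rceil}.
$$

Consequently, for each fixed $\kappa\in(0,1/16]$, the best error that can be guaranteed over data spaces of diameter one is $\exp(-\Theta(\sqrt N))$, and gated gradient layers attain it.

## 6 Conclusion

Letting each sample learn its own learning rate turns the stationarity guarantee for gradient layers into geometric convergence to the data distribution. The number of critics is $O(\log^2(1/\varepsilon))$ in every dimension, and this order is optimal for critics of fixed relative accuracy. Our bounds count critics and do not address the time or sample size needed to train one. Whether exact critics permit $O(\log(1/\varepsilon))$ in general is left open.

## References

[1] A. F. Ansari, M. L. Ang, H. Soh. Refining deep generative models via discriminator gradient flow. arXiv:2012.00780, 2020.

[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

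[3] S. Bubeck, N. R. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.

[4] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. arXiv:2102.01046, 2021.

[5] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[6] D. J. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.

[7] Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.

[8] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville. Improved training of Wasserstein GANs. NeurIPS, 2017.

[9] Z. Malik, Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351, 2024.

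[10] T. Milne, É. Bilocq, A. Nachman. Trust the critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

[11] T. Milne, É. Bilocq, A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820, 2022.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] M. Neunhoeffer, Z. S. Wu, C. Dwork. Private post-GAN boosting. arXiv:2007.11934, 2020.

[14] A. Nitanda, T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. AISTATS, 2018. arXiv:1801.02227.

[15] F. Santambrogio. Absolute continuity and summability of transport densities: Simpler proofs and new estimates. *Calculus of Variations and PDE* 36, 2009.

[16] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

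[17] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA, 2017.

[18] I. Tolstikhin, S. Gelly, O. Bousquet, C.-J. Simon-Gabriel, B. Schölkopf. AdaGAN: Boosting generative models. arXiv:1701.02386, 2017.

[19] C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

[20] G. Zuzic. A simple boosting framework for transshipment. ESA, 2023.

# Appendix

## A A Variant Without Gradients

For fixed $d$, the same rate is attainable when critics are only $W(\mu)/16$-optimal, with no alignment assumption. Let $\mathcal V$ be a $\gamma$-net of the unit sphere. By the usual volume bound, we may take $|\mathcal V|\le33^d$.

Omit the noise and the direction critic. Use the candidates $z_0(x)=x$ and $\Pi(x+\eta_jv)$ for $j\ge1$ and $v\in\mathcal V$, each with its rate $\eta_j$ in the scores and in (4). Set $a=2^{-k}/(17|\mathcal V|)$ and $M=256(k+5+4d)$.

**Proposition A.** *Under assumption (ii) alone, this variant satisfies $W(\mu_T)\le2^{-T}\Delta$ and uses $O(T^2+dT)$ critics.*

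This variant evaluates exponentially many candidates in $d$. The gradient of the direction critic is what removes that cost.

## B Brief Review of Optimal Transport

We use the following standard facts for distributions with finite first moments.

**(B1)** $W(\mu)=\sup_f\mathcal L(f,\mu)$, where the supremum is over critics. In particular, $W$ is convex under mixtures [19, Chapter 5].

**(B2)** For a continuous cost $c(y-x)\ge0$ with finite optimal value, an optimal plan exists. Any two points $(x,y)$ and $(x',y')$ of its support satisfy [19, Theorems 4.1 and 5.10]
$$
c(y-x)+c(y'-x')\le c(y'-x)+c(y-x').
$$

**(B3)** Two distributions at total variation distance $\pi$ have a coupling whose components differ with probability $\pi$. Couplings with a common marginal can be glued [19, Chapter 1].

**(B4)** On $\mathbb R$, if $\mu$ and $\nu$ have distribution functions $F$ and $G$, the quantile coupling is optimal and $W_1(\mu,\nu)=\int|F-G|$ [16, Chapter 2]. For Lipschitz $f$, integration by parts gives $\mathbb E_\nu f-\mathbb E_\mu f=\int f'(F-G)$.

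## C Proofs

### Proof of Proposition 1

A nearly optimal critic has nearly the right gradient along the transport segments. We show that points slightly inside these segments have almost the same law as the starting points. The use of a discrete target in Step 1 follows [15].

Let $\mu'=\mu*\rho_r$ and let $q$ be its density. Then $W(\mu')\le w+r=129r$, and
$$
q(x')\ge e^{-d\|x'-x\|/r}q(x)>0\qquad\text{for all }x,x'. \tag{5}
$$
Fix $\iota\in(0,r/2]$. Choose a Borel map $Q:\mathcal X\to\mathcal X$ with finite range $\{y_1,\dots,y_n\}$ and $\|Q(y)-y\|\le\iota$. Let $(X_0,\bar Y)$ be an optimal coupling of $\mu'$ and $Q_\sharp\mu_D$ for the strictly convex cost $c(z)=\sqrt{\|z\|^2+\iota^2}$. By gluing, take $Y\sim\mu_D$ with $Q(Y)=\bar Y$.

Put $\ell_0=\|\bar Y-X_0\|$, which is positive almost surely. Since $\|z\|\le c(z)\le\|z\|+\iota$ and $f$ is $\delta$-optimal,
$$
\mathbb E\ell_0\le W(\mu')+2\iota\le130r,\qquad
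\mathbb E[\ell_0-f(\bar Y)+f(X_0)]\le\delta+3\iota. \tag{6}
$$
For $\theta\in(0,1)$, define $X_\theta=X_0+\theta(\bar Y-X_0)$.

*Step 1: the law of $X_\theta$.* The map $(x,y)\mapsto x+\theta(y-x)$ is injective on the support $\Gamma$ of the plan. To see this, suppose that $(x,y)$ and $(x',y')$ have the same image, and write $v=y-x$ and $v'=y'-x'$. Then
$$
y'-x=\theta v+(1-\theta)v',\qquad y-x'=(1-\theta)v+\theta v'.
$$
Strict convexity and (B2) force $v=v'$, and hence $(x,y)=(x',y')$.

Let $A_i=\{x:(x,y_i)\in\Gamma\}$, and let $q_i\le q$ be the density of $\mathbb P(X_0\in\cdot\,,\bar Y=y_i)$. By injectivity, the sets $(1-\theta)A_i+\theta y_i$ are disjoint. Therefore $X_\theta$ has a density $q_\theta$, and
$$
q_\theta((1-\theta)x+\theta y_i)=(1-\theta)^{-d}q_i(x)\qquad(x\in A_i).
$$
Together with (5), this gives, almost surely,
$$
\frac{q(X_\theta)}{q_\theta(X_\theta)}\ge(1-\theta)^de^{-d\theta\ell_0/r}\ge1-\theta d-\frac{\theta d\ell_0}r .
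$$
The total variation distance between the law of $X_\theta$ and $\mu'$ is therefore
$$
\mathbb E\Big(1-\frac{q(X_\theta)}{q_\theta(X_\theta)}\Big)_+\le131\,\theta d. \tag{7}
$$

*Step 2: the gradient along the segments.* Set $\theta_0=2^{-13}w/(d\Delta)$ and $u=(\bar Y-X_0)/\ell_0$. Let $\Theta$ be uniform on $(0,\theta_0)$ and independent of the other variables. Since $f(\bar Y)-f(X_{\theta_0})\le(1-\theta_0)\ell_0$, (6) implies
$$
\mathbb E[\theta_0\ell_0-f(X_{\theta_0})+f(X_0)]\le\delta+3\iota .
$$
Each $X_\theta$ has a density, so $f$ is almost surely differentiable at $X_\theta$. Fubini's theorem and integration along the segment give
$$
\mathbb E\big[\ell_0\,(1-u^\top\nabla f(X_\Theta))\big]\le(\delta+3\iota)/\theta_0 .
$$
Define
$$
e(x,y)=\big\|\,x+\|y-x\|\nabla f(x)-y\,\big\|.
$$
We have $e(X_\Theta,\bar Y)\le\ell_0\|\nabla f(X_\Theta)-u\|$ and $\|\nabla f-u\|^2\le2(1-u^\top\nabla f)$. Also $\delta/\theta_0\le2^{-12}w$. By the Cauchy–Schwarz inequality, for all sufficiently small $\iota$,
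$$
\mathbb E\,e(X_\Theta,\bar Y)\le\sqrt{260\,r(\delta+3\iota)/\theta_0}\le0.023\,w. \tag{8}
$$

*Step 3: restoring the marginal.* By (7) and (B3), there is $X\sim\mu'$ such that the event $H=\{X\ne X_\Theta\}$ has probability at most $131\theta_0d/2$. We have $\|\bar Y-X\|\le\Delta+\operatorname{dist}(X,\mathcal X)$ and $\mathbb E\operatorname{dist}(X,\mathcal X)\le r$. Hence
$$
\mathbb E[\|\bar Y-X\|\mathbf 1_H]\le131\cdot2^{-14}w+r\le0.016\,w.
$$
The function $e(x,y)$ is at most $2\|y-x\|$ and is 2-Lipschitz in $y$. Splitting according to $H$ and using (6) and (8), we obtain
$$
\mathbb E\|Y-X\|\le W(\mu')+0.016\,w+3\iota,\qquad \mathbb E\,e(X,Y)\le0.055\,w+2\iota .
$$
For small $\iota$, the coupling $(X,Y)$ shows that $f$ is $(w/16)$-aligned. ∎

### Proof of Theorem 1

We begin with the regret bound for the gate. It is a version of the bounds in [3, 4], and we include a proof for completeness.

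**Lemma A.** *For any critics $f_1,\dots,f_M$, any $x$, and any $j\in\{0,\dots,J\}$,*
$$
\frac1M\sum_{t=1}^M\Big\{f_t(z_j(x))-\sum_{i=0}^Jp_{t,i}(x)f_t(z_i(x))\Big\}\le\gamma\eta_j+\frac{\eta_j\log(1/a)+w}{\gamma M}.
$$

*Proof.* We omit $x$. Put $g_{t,i}=f_t(z_i)-f_t(z_0)$. Since $\Pi$ is nonexpansive, $|g_{t,i}|\le\|z_i-z_0\|\le\eta_i$. For $1\le t\le M+1$, define
$$
\Phi_t=\min_{b\ge0}\Big\{b+\frac a\gamma\sum_{i\ge1}\eta_i\,e^{\gamma(S_{t,i}-b)/\eta_i}\Big\}.
$$
The expression in braces is convex in $b$, with derivative $1-a\sum_{i\ge1}e^{\gamma(S_{t,i}-b)/\eta_i}$. Its minimizer is therefore $b_t$.

Let $u_i=\gamma g_{t,i}/\eta_i$. Since $|u_i|\le\gamma\le1/2$, we have $e^{u_i-\gamma^2}\le e^{u_i-u_i^2}\le1+u_i$. Using $b_t$ in the definition of $\Phi_{t+1}$ gives
$$
\Phi_{t+1}\le b_t+\frac1\gamma\sum_{i\ge1}\eta_ip_{t,i}e^{u_i-\gamma^2}\le\Phi_t+\sum_{i\ge1}p_{t,i}g_{t,i}.
$$
By (3), $\Phi_1\le w/\gamma$. Hence
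$$
\sum_{t=1}^M\sum_{i\ge1}p_{t,i}g_{t,i}\ge\Phi_{M+1}-w/\gamma .
$$
For $j=0$, the claim follows from $\Phi_{M+1}\ge0$. For $j\ge1$, keep only the $j$th term of the sum in $\Phi_{M+1}$ and use $ae^y\ge y+\log a$. This yields
$$
\Phi_{M+1}\ge S_{M+1,j}-\frac{\eta_j}\gamma\log\frac1a=\sum_{t=1}^Mg_{t,j}-\gamma\eta_jM-\frac{\eta_j}\gamma\log\frac1a ,
$$
and the claim follows. ∎

We now prove $W(\mu_k)\le w_k$ by induction. All $\mu_k$ are supported in $\mathcal X$, which settles the case $k=0$. Assume the claim for $k$, and write $w=w_k$. Then $W(\mu_k')\le w+r=\frac{129}{128}w$.

By Proposition 1, the second alternative in (i) implies the first. Thus there is a coupling $(X,Y)$ of $\mu_k'$ and $\mu_D$ such that, with $\ell=\|Y-X\|$,
$$
\mathbb E\ell\le1.1\,w,\qquad \mathbb E\|X+\ell\nabla f(X)-Y\|\le1.01\,\gamma w. \tag{9}
$$

Let $j^*$ be the largest index with $\eta_{j^*}\le\ell$. Then
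$$
0\le\ell-\eta_{j^*}\le\gamma w+\gamma\ell+\operatorname{dist}(X,\mathcal X).
$$
Indeed, $\ell<\gamma w$ if $j^*=0$, and $\ell<(1+\gamma)\eta_{j^*}$ if $0<j^*<J$. If $j^*=J$, we use $\ell\le\Delta+\operatorname{dist}(X,\mathcal X)$ and $\Delta<(1+\gamma)\eta_J$.

Since $\Pi(Y)=Y$ and $\mathbb E\operatorname{dist}(X,\mathcal X)\le r=\gamma w/8$, it follows that
$$
\mathbb E\|z_{j^*}(X)-Y\|\le(1.01+1+1.1+0.125)\gamma w\le3.3\,\gamma w. \tag{10}
$$

For each $t$, write
$$
\mathcal L(f_t,\nu_t)=\mathbb E\big[f_t(Y)-f_t(z_{j^*}(X))\big]+\mathbb E\Big[f_t(z_{j^*}(X))-\sum_ip_{t,i}(X)f_t(z_i(X))\Big].
$$
The first term is at most $3.3\gamma w$ by (10). Lemma A holds for all $x$ and $j$ simultaneously, so it applies to the random pair $(X,j^*)$. Moreover, $\mathbb E\eta_{j^*}\le1.1w$ and
$$
1.1\log(1/a)+1=1.1(\log17+k\log2)+1\le k+5=\gamma^2M .
$$
Averaging over $t$ therefore gives
$$
\frac1M\sum_{t=1}^M\mathcal L(f_t,\nu_t)\le3.3\gamma w+1.1\gamma w+\gamma w=5.4\,\gamma w .
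$$
By (ii), $\mathcal L(f_t,\nu_t)\ge(1-\gamma)W(\nu_t)-\gamma w$. Using (B1), we conclude that
$$
W(\mu_{k+1})\le\frac1M\sum_{t=1}^MW(\nu_t)\le\frac{6.4\,\gamma}{1-\gamma}\,w=\frac{6.4}{15}\,w<\frac w2 .
$$
This completes the induction.

The number of critics is
$$
\sum_{k<T}\big(256(k+5)+1\big)=128T^2+1153T\le128(T+5)^2 .
$$
For a budget $N$, take $T=\max\{0,\lfloor\sqrt{N/128}\rfloor-5\}$. ∎

### Proof of Proposition A

The proof of Lemma A uses only (3) and the fact that each candidate lies within its rate of $z_0$. Both hold for the enlarged list of candidates.

In the induction step, take an optimal coupling $(X,Y)$ of $\mu_k$ and $\mu_D$. Let $v^*\in\mathcal V$ be nearest to $(Y-X)/\ell$, with any choice when $\ell=0$. Then (9) holds with $v^*$ in place of $\nabla f(X)$, so (10) holds for the candidate $(j^*,v^*)$. Since $1.1\log33<4$, we still have $1.1\log(1/a)+1\le\gamma^2M$. The rest of the induction is unchanged. ∎

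### Proof of Theorem 2

We construct a resisting oracle in the sense of [12]. Let $K=\lceil\sqrt N\rceil$. By adding unused queries, we may assume that $N=K^2$.

*Step 1: a family of data distributions.* Let $n=m^K$. For each level $j=0,\dots,K$, take $n$ intervals of length $s_j=m^{-j}/(2n)$, called cells. Their total length is less than one, so we can place them disjointly in $[0,1)$. Write a cell as $I=[\alpha_I,\beta_I)$.

For a set $B$ of cells, define a nondecreasing function on $(0,1)$ by
$$
Q_B(u)=\begin{cases}\alpha_I,&u\in I,\ I\in B,\\ \beta_I,&u\in I,\ I\notin B,\\ u,&u\text{ lies in no cell.}\end{cases}
$$
Let $\nu_B$ be the law of $Q_B(U)$ for uniform $U$. On a cell $I$, its distribution function $F_B$ equals $\beta_I$ if $I\in B$ and $\alpha_I$ otherwise. Outside the cells, $F_B$ does not depend on $B$.

Consider a query $\mu$ with distribution function $F$. For $x\in I$, let $\bar F(x)$ be the projection of $F(x)$ onto $[\alpha_I,\beta_I]$. Put
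$$
\theta_I=\int_I(\bar F-\alpha_I)\in[0,|I|^2],\qquad
e_I=\int_I|\bar F-F_B|=\begin{cases}|I|^2-\theta_I,&I\in B,\\ \theta_I,&I\notin B.\end{cases}
$$
By (B4),
$$
W_1(\mu,\nu_B)\ge\sum_Ie_I. \tag{11}
$$

*Step 2: answering with the critic of another distribution.* Let $\mu_D=\nu_B$. Given another set $B'$ of cells, define
$$
f(x)=\int_0^x\operatorname{sign}(F-F_{B'}).
$$
Let $\mathcal E$ be the set of cells that belong to exactly one of $B$ and $B'$. We claim that $f$ is $\epsilon$-optimal for $\mu$, and $\epsilon$-aligned if $\mu$ has a density, where
$$
\epsilon=2\sum_{I\in\mathcal E}e_I. \tag{12}
$$

The signs of $F-F_B$ and $F-F_{B'}$ can differ only at points $x$ with $x\in I$ and $F(x)\in[\alpha_I,\beta_I]$ for some $I\in\mathcal E$. At such points, $F=\bar F$. Hence
$$
W(\mu)-\mathcal L(f,\mu)=\int\big(|F-F_B|-f'(F-F_B)\big)\le\epsilon .
$$

For alignment, take $X\sim\mu$, $U=F(X)$ and $Y=Q_B(U)$. Then $U$ is uniform and the coupling is optimal. Almost surely, $Y>X$ implies $U>F_B(X)$, and $Y<X$ implies $U<F_B(X)$. The inequalities are strict because equality would place $U$ in the finite set of values that $F_B$ takes on intervals of constancy.

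It follows that, almost surely, $X+|Y-X|f'(X)=Y$ outside the events
$$
H_I=\{X\in I,\ U\in I\},\qquad I\in\mathcal E.
$$
On these events, the error is at most $2|Y-X|$. If $I\notin B$, then $Y=\beta_I$ on $H_I$, and
$$
\mathbb E[|Y-X|\mathbf 1_{H_I}]=\int_I\mathbb P(X\le x,\ H_I)\,dx\le\int_I\mathbb P(U\le F(x),\ U\in I)\,dx=e_I .
$$
If $I\in B$, then $Y=\alpha_I$ on $H_I$, and
$$
\mathbb E[|Y-X|\mathbf 1_{H_I}]=\int_I\mathbb P(X>x,\ H_I)\,dx\le\int_I\mathbb P(U\ge F(x),\ U\in I)\,dx=e_I .
$$
This proves the claim.

*Step 3: the oracle.* Divide the queries into phases $j=0,\dots,K-1$, each consisting of $K$ queries. At the start of phase $j$, cells $I_0,\dots,I_{j-1}$ have been selected, and $S$ is the set of all cells of level $j$.

On each query, let $S'$ consist of the $|S|/m$ cells of $S$ with the smallest values of $\theta_I$. Answer with the critic of Step 2 for $B'=\{I_0,\dots,I_{j-1}\}\cup S'$, and replace $S$ by $S'$. After $K$ queries one cell remains, which we call $I_j$.

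After the last phase, choose any cell $I_K$ of level $K$. Set $B=\{I_0,\dots,I_K\}$ and $\mu_D=\nu_B$.

We check that every answer was $\kappa$-accurate. Consider a query $\mu$ in phase $j$, with its sets $S$ and $S'$, and put $\sigma=\sum_{I\in S\setminus S'}\theta_I$. By the choice of $S'$,
$$
\sum_{I\in S'}\theta_I\le\frac{\sigma}{m-1}.
$$
We have $I_j\in S'$, so $\theta_{I_j}\le\min\{\sigma,s_j^2\}$. No cell of $S\setminus S'$ belongs to $B$. Thus (11) gives
$$
W(\mu)\ge\sigma+s_j^2-\theta_{I_j}\ge\max\{\sigma,s_j^2\}.
$$
For this query, $\mathcal E=(S'\setminus\{I_j\})\cup\{I_{j+1},\dots,I_K\}$. By (12),
$$
\epsilon\le\frac{2\sigma}{m-1}+2\sum_{i>j}s_i^2\le\frac{2\sigma}{m-1}+\frac{2s_j^2}{m^2-1}\le\frac{3W(\mu)}{m-1}\le\kappa W(\mu).
$$

*Step 4: the final error.* The answers do not depend on $I_K$, so neither does the output $\hat\mu$. By (B4), two different choices of $I_K$ give data distributions at distance $2s_K^2$. For at least one of them,
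$$
W_1(\hat\mu,\mu_D)\ge s_K^2=\tfrac14m^{-4K}. \qquad ∎
$$
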